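# On the Complexity of Necessary and Sufficient Constraint Qualification Conditions in Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a closed convex subset of a separable Banach space, with an interior point relative to its closed affine hull. We study the continuous convex functions $h$ with $C=[h\le 0]$ for which every continuous convex objective admits Lagrange multipliers. If $C$ is countably polyhedral, these functions are characterized by countably many linear error bounds. Otherwise they form a complete coanalytic set, so that no Borel, or even analytic, constraint qualification is both necessary and sufficient. The second case already occurs for a disc. Without any interiority assumption, we show that multipliers exist if and only if a transfinite iteration of metric regularity terminates, and that every analytic sufficient condition implies one fixed countable stage of this iteration. As a by-product, the strong CHIP and the closedness of the linear image of a closed convex cone are not Borel properties in $\mathbb R^4$.

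*Keywords:* Convex function, constraint qualification, Lagrange multiplier, metric regularity, coanalytic set

*2020 Mathematics Subject Classification:* 90C25, 49K27, 03E15

## 1. Introduction

Let $g$ and $h$ be continuous convex functions on a separable Banach space $X$. We are concerned with the problem
$$\text{minimize}\quad g(x)\quad\text{s.t.}\quad h(x)\le 0. \tag{P}$$
Finitely many constraints are covered by taking their maximum. A Lagrange multiplier at a solution $\bar x$ is a number $\lambda\ge0$ such that $\lambda h(\bar x)=0$ and $\bar x$ minimizes $g+\lambda h$ on $X$.

Put $C:=[h\le0]$ and $h_+:=\max\{h,0\}$. Multipliers exist for every $g$, at every solution, exactly when the basic constraint qualification holds (see [7] and [16, Props. 2.4, 2.5]):
$$N(C,x)=\mathbb R_+\partial h_+(x)\quad\forall\,x\in C. \tag{BCQ}$$
This only restates the existence of multipliers for linear objectives. In practice one uses sufficient conditions, such as Slater's condition, metric regularity on bounded sets, or metric regularity:
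$$\exists\,\tilde x\ :\ h(\tilde x)<0, \tag{SCQ}$$
$$\forall\,r>0,\ \exists\,\gamma>0\ :\ h_+(y)\ge\gamma\, d_C(y)\ \text{ for }\|y\|\le r, \tag{MRB}$$
$$\forall\,x\in C,\ \exists\,r,\gamma>0\ :\ h_+(y)\ge\gamma\, d_C(y)\ \text{ for }\|y-x\|\le r. \tag{MR}$$

Tiba and Zălinescu [16] looked for a condition, stated directly on the data, which is also necessary. They proposed (MRB) and proved its necessity in finite dimensions under a continuity assumption on the directional derivative of $h$. For differentiable data see Li [10], Ngai and Théra [12], and Burke and Deng [4]. In general (MRB) is not necessary, as an example of Bauschke, Borwein and Tseng [3] shows; by Zheng and Ng [17], metric regularity corresponds to locally *bounded* multipliers. The conic form of the question asks when the linear image of a closed convex cone is closed. Pataki [13] gave simple conditions for this which are always necessary, and sufficient when the dual cone is nice.

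Counterexamples eliminate one candidate at a time. Our purpose is to treat all candidates at once. Call a condition *Borel* if it belongs to the $\sigma$-algebra generated by the values $h(y)$. This allows any formula built from these values by limits and countably many quantifiers. For a given $C$ it includes (SCQ), (MRB) and Hölder error bounds on bounded sets. An *analytic* condition may also ask for the existence of a certificate in a Polish space, such as a point, a sequence or a continuous modulus. We prove the following.

1. Suppose that $C$ has an interior point relative to its closed affine hull. Then, among the functions describing $C$, either (BCQ) is equivalent to countably many linear error bounds, or it is equivalent to no analytic condition. The first case occurs exactly when $C$ is countably polyhedral (Theorem 3.1).
2. There are conditions $(\mathrm{MR}_\alpha)$, indexed by the countable ordinals and beginning with (MR), such that (BCQ) holds if and only if one of them does. Every analytic sufficient condition implies a fixed $(\mathrm{MR}_\alpha)$. If $\dim X\ge2$, no single $(\mathrm{MR}_\alpha)$ is necessary (Theorem 3.5).

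The negative results concern nonsmooth functions. They do not exclude characterizations which, like (BCQ) itself, quantify over uncountably many points or directions. They show that such a quantifier cannot be removed.

The models for these results are Mazurkiewicz's theorem that the differentiable functions form a non-Borel set [11] and the rank of Kechris and Woodin [9]. The test points used below are related to the hidden sets of Banakh and Hetman [1].

Section 2 contains the basic construction. Section 3 proves the two theorems and discusses the interiority assumption, including box and obstacle constraints. Section 4 gives consequences in finite dimensions.

## 2. Multipliers and trees of test points

In what follows $X$ is a separable real Banach space and $U_{X^*}$ is the closed unit ball of its dual. Unless otherwise stated, dual spaces carry the weak$^*$ topology, so $U_{X^*}$ is compact and metrizable.

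Let $\mathcal C(X)$ be the set of continuous convex functions $h:X\to\mathbb R$. Fix a countable dense $\mathbb Q$-linear subspace $D\subset X$ and identify $h$ with $h|_D\in\mathbb R^D$. An element of $\mathbb R^D$ arises in this way exactly when it is convex for rational weights and bounded above near $0$. Thus $\mathcal C(X)$ is a Borel subset of $\mathbb R^D$, and $(h,y)\mapsto h(y)$ is Borel. A *condition* is a subset of $\mathcal C(X)$.

A set is *analytic* if it is a Borel image of a Borel subset of a Polish space, and *coanalytic* if its complement is analytic. A coanalytic set is *complete* if every coanalytic subset of a Polish space is its preimage under a Borel map. Such a set is not analytic.

Let $S$ be the set of nonempty finite sequences of positive integers. We write $|s|$ for the length of $s$, $s\subset t$ if $s$ is an initial segment of $t$ (possibly $s=t$), and $t^\frown k$ for $t$ followed by $k$. A *tree* is a subset of $S\cup\{\emptyset\}$ closed under initial segments. It is *well-founded* if it has no infinite branch. We use three facts from [8].

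- **(D1)** The well-founded trees form a complete coanalytic subset of the space of trees. The ranks $\rho_T(s):=\sup\{\rho_T(s^\frown k)+1\mid s^\frown k\in T\}$ of their nodes take arbitrarily large countable values.
- **(D2)** A continuous map between Polish spaces with uncountable range is injective on some Cantor set.
- **(D3)** An analytic well-founded relation on a standard Borel space has countable rank [8, Th. 31.1].

We also use the following facts about a metrizable compact convex set $A$ (see [5, 15]). The set $\operatorname{ext}A$ is a $G_\delta$, and every point of $A$ is the barycenter of a probability measure on it (Choquet's theorem). An extreme point of $A$ lying in the closed convex hull of $M\subset A$ lies in the closure of $M$ (Milman's theorem). The traces on $A$ of the open half-spaces containing an extreme point form a neighborhood base of that point (Choquet's lemma).

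Let $C\subset X$ be nonempty, closed and convex. A *description* of $C$ is a function $h\in\mathcal C(X)$ with $[h\le0]=C$. We denote by $\mathcal B(C)$ the set of descriptions satisfying (BCQ). The set
$$\Pi(C):=\{(x,x^*)\in C\times U_{X^*}\mid x^*\in N(C,x)\}$$
is closed in $X\times U_{X^*}$, hence Polish. For $h\in\mathcal C(X)$ and $(x,x^*)\in X\times U_{X^*}$ put
$$\lambda_h(x,x^*):=\inf\{\lambda\ge0\mid\langle y-x,x^*\rangle\le\lambda h_+(y)\ \ \forall\,y\in X\}\in[0,\infty].$$
For $k\ge0$ we have
$$\lambda_h(x,x^*)>k\iff\exists\,d\in D:\ \langle d-x,x^*\rangle>k\,h_+(d). \tag{1}$$
Hence $\lambda_h(x,x^*)$ is lower semicontinuous in $(h,x,x^*)$. By the definition of the subdifferential, for a description $h$ of $C$,
$$\text{(BCQ)}\iff\lambda_h\text{ is finite on }\Pi(C). \tag{2}$$
Both (2) and the equality $[h\le0]=C$ are universal quantifications of Borel relations. Therefore $\mathcal B(C)$ is coanalytic.

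We say that $(x,x^*)\in\Pi(C)$ *cuts* the point $y$ if $\langle y-x,x^*\rangle>0$.

**Definition 2.1.** A *test tree* for $C$ consists of points $y_s\in X$ and nonempty compact sets $K_s\subset\Pi(C)$, $s\in S$, such that:

- **(T1)** $K_t\subset K_s$ whenever $s\subset t$, and every element of $K_s$ cuts $y_s$;
- **(T2)** for all $p\in\Pi(C)$ and $t\in S\cup\{\emptyset\}$, there are only finitely many $k$ such that $p$ cuts some $y_s$ with $s\supset t^\frown k$;
- **(T3)** for every $r>0$, only finitely many $s$ satisfy $d_C(y_s)>r$.

**Proposition 2.2.** *Assume that $C$ has a test tree. Then there is a Borel map assigning to each tree $T$ a nonnegative $1$-Lipschitz description $h_T$ of $C$ such that*
$$\lambda_{h_T}\ge|s|\ \text{ on }K_s\qquad\forall\,s\in T\cap S, \tag{3}$$
*and $h_T$ satisfies* (BCQ) *if and only if $T$ is well-founded. Consequently $\mathcal B(C)$ is complete coanalytic, and no analytic condition is equivalent to* (BCQ) *on the descriptions of $C$.*

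*Proof.* By (T1) and compactness,
$$\delta_s:=|s|^{-1}\min\{\langle y_s-x,x^*\rangle\mid(x,x^*)\in K_s\}>0.$$
For $A\subset S$, call $\psi$ *$A$-admissible* if it is convex and $1$-Lipschitz, $\psi\le0$ on $C$, and $\psi(y_s)\le\delta_s$ for all $s\in A$. Let $h_A$ be the supremum of these functions. Then $0\le h_A\le d_C$, and $h_A$ is itself $A$-admissible. By (T3), for each $r>0$ the function $\gamma(d_C-r)_+$ is $A$-admissible for small $\gamma>0$. So $h_A$ is a description of $C$.

Let $(S_n)$ be an increasing sequence of finite sets with union $S$. The functions $h_{A\cap S_n}\ge h_A$ decrease to an $A$-admissible function, which must be $h_A$. Hence $A\mapsto h_A$ is Borel.

Put $h_T:=h_{T\cap S}$. The inequality $h_T(y_s)\le\delta_s$ gives (3). If $T$ has an infinite branch, the sets $K_s$ along it have a common point, at which $\lambda_{h_T}=\infty$.

Suppose that $T$ is well-founded, and let $p=(x,x^*)\in\Pi(C)$. Consider the nodes $s\in T\cap S$ for which $p$ cuts $y_s$, together with their initial segments. They form a well-founded tree, which is finitely branching by (T2), and so finite by König's lemma. Therefore $\gamma\langle\cdot-x,x^*\rangle$ is $(T\cap S)$-admissible for small $\gamma>0$, and $\lambda_{h_T}(p)\le1/\gamma$. The remaining assertions follow from (2) and (D1). □

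A test tree can sometimes be built inside a single normal cone.

**Proposition 2.3.** *Let $x\in C$ and $N:=N(C,x)$. Assume that there are $v_s\in X$ and $u_s^*\in N$, $s\in S$, such that:*

(a) *$\langle v_s,u_s^*\rangle>0$, and $\langle v_s,u_r^*\rangle=0$ whenever $r\in S$, $r\subsetneq s$;*

(b) *for all $x^*\in N$ and $t\in S\cup\{\emptyset\}$, there are only finitely many $k$ such that $\langle v_s,x^*\rangle>0$ for some $s\supset t^\frown k$.*

*Then $C$ has a test tree.*

*Proof.* The hypotheses are not affected if each $v_s$ and $u_s^*$ is multiplied by a positive number. So we may assume first that $\sum_s\|v_s\|<\infty$, and then, by induction on $|s|$, that
$$\|u_s^*\|\le2^{-|s|},\qquad|\langle v_r,u_s^*\rangle|\le2^{-|s|}\langle v_r,u_r^*\rangle\quad(r\in S,\ r\subsetneq s).$$
The points $y_s:=x+v_s$ satisfy (T3).

For an infinite sequence $b$ put $u_b^*:=\sum_{s\in S,\,s\subset b}u_s^*\in N\cap U_{X^*}$. By (a), $\langle v_r,u_b^*\rangle\ge\frac12\langle v_r,u_r^*\rangle$ whenever $r\subset b$. Hence the sets $K_r:=\{x\}\times\operatorname{cl}\{u_b^*\mid b\supset r\}$ satisfy (T1).

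Let $(x',x^*)\in\Pi(C)$. If $\langle x-x',x^*\rangle<0$, this pair cuts only finitely many $y_s$. Otherwise $\langle x-x',x^*\rangle=0$, so $x^*\in N$ and $\langle y_s-x',x^*\rangle=\langle v_s,x^*\rangle$. Thus (b) gives (T2). □

## 3. Necessary and sufficient conditions

### 3.1. A dichotomy for the feasible set

Let $V$ be the closed linear span of $C-C$, and let $L:=C+V$ be the closed affine hull of $C$. We call $C$ *relatively solid* if it has an interior point in $L$. This is automatic in finite dimensions.

We call $C$ *countably polyhedral* if there is an at most countable family $(x_i,x_i^*)_{i\in I}$ in $\Pi(C)$ such that
$$N(C,x)=V^\perp+\operatorname{cone}\{x_i^*\mid\langle x-x_i,x_i^*\rangle=0\}\quad\forall\,x\in C. \tag{4}$$
Here "cone" denotes the set of finite nonnegative combinations, including $0$.

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a separable Banach space.*

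(a) *If $C$ is countably polyhedral, as in* (4)*, then a description $h$ of $C$ satisfies* (BCQ) *if and only if there are $\gamma>0$ and $\gamma_i>0$, $i\in I$, such that*
$$h_+(y)\ge\gamma\,d_L(y),\qquad h_+(y)\ge\gamma_i\langle y-x_i,x_i^*\rangle\qquad\forall\,y\in X,\ \forall\,i\in I. \tag{5}$$
*This is a Borel condition.*

(b) *If $C$ is relatively solid and not countably polyhedral, then $C$ has a test tree. Hence $\mathcal B(C)$ is complete coanalytic, and no analytic condition is equivalent to* (BCQ) *on the descriptions of $C$.*

Countable polyhedrality can fail in two ways, which need different constructions. In the next two lemmas we assume that $0\in\operatorname{int}C$, and we put
$$Q:=\{x^*\mid\langle y,x^*\rangle\le1\ \forall\,y\in C\},\qquad Q_x:=\{x^*\in Q\mid\langle x,x^*\rangle=1\},\qquad E:=\bigcup_{x\in C}\operatorname{ext}Q_x .$$
The set $Q$ is compact, convex and metrizable. For a boundary point $x$ of $C$, the set $Q_x$ is a closed face of $Q$ and $N(C,x)=\mathbb R_+Q_x$.

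**Lemma 3.2.** *If $0\in\operatorname{int}C$ and $E$ is uncountable, then $C$ has a test tree.*

*Proof.* The set $\{(x,x^*)\in C\times\operatorname{ext}Q\mid\langle x,x^*\rangle=1\}$ is Polish and projects onto $E$. By (D2) there are a Cantor set $P\subset E$ and a continuous map $\xi:P\to C$ with $\langle\xi(e^*),e^*\rangle=1$ for $e^*\in P$.

For $y\in X$ put $W(y):=\{x^*\in Q\mid\langle y,x^*\rangle>1\}$. Let $e^*\in P$, and let $W$ be a neighborhood of $e^*$ in $Q$. We claim that there are points $y$ arbitrarily close to $C$ with
$$e^*\in W(y)\subset W. \tag{6}$$
By Choquet's lemma, $e^*\in\{x^*\in Q\mid\langle v,x^*\rangle>\beta\}\subset W$ for some $v\in X$ and $\beta\in\mathbb R$. Take $y:=(\xi(e^*)+\tau v)/(1+\tau\beta)$ with $\tau>0$ small. Then
$$(1+\tau\beta)\big(\langle y,x^*\rangle-1\big)=\big(\langle\xi(e^*),x^*\rangle-1\big)+\tau\big(\langle v,x^*\rangle-\beta\big).$$
The first term on the right is nonpositive on $Q$ and zero at $e^*$, which proves (6).

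Fix $\varepsilon_s>0$ with $\sum_s\varepsilon_s<\infty$. We construct nonempty clopen subsets $P_t$ of $P$ and open subsets $W_t\supset P_t$ of $Q$, starting from $P_\emptyset:=P$ and $W_\emptyset:=Q$. Given $t$, choose points $e_k^*\in P_t$, $k\ge1$, with pairwise disjoint neighborhoods contained in $W_t$. For $s=t^\frown k$, use (6) to find $y_s$ such that $d_C(y_s)<\varepsilon_s$ and $W_s:=W(y_s)$ contains $e_k^*$ and lies in the $k$-th neighborhood. Let $P_s$ be a clopen neighborhood of $e_k^*$ in $P_t$ contained in $W_s$.

Choose $c>0$ with $cQ\subset U_{X^*}$ and put $K_s:=\{(\xi(e^*),ce^*)\mid e^*\in P_s\}$. Then (T1) and (T3) hold. A pair $(x,x^*)\in\Pi(C)$ cuts $y_s$ exactly when $x^*\ne0$ and $x^*/\langle x,x^*\rangle\in W_s$. So at most one $k$ occurs in (T2). □

The second lemma is needed, for instance, for the set of nonnegative convergent sequences, translated so as to contain $0$ in its interior. This set has only countably many extreme normals, but other normals are infinite sums of them.

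**Lemma 3.3.** *Let $0\in\operatorname{int}C$. If, for some $x\in C$, the set $Q_x$ is infinite dimensional and has countably many extreme points, then $C$ has a test tree.*

*Proof.* Put $N:=N(C,x)$ and $\operatorname{ext}Q_x=\{e_1^*,e_2^*,\dots\}$. Let $Y\subset X$ be a closed subspace of finite codimension and let $z\in Y$. Call $(Y,z)$ *good* if the convex set
$$A(Y,z):=\{x^*|_Y\mid x^*\in N,\ \langle z,x^*\rangle=1\}\subset Y^*$$
is compact, has countably many extreme points, and satisfies $N|_Y=\mathbb R_+A(Y,z)$. The pair $(X,x)$ is good. For a good pair, $z$ is nonnegative on $N$, and
$$\forall\,v\in Y,\ \exists\,M>0,\ \forall\,x^*\in N\ :\ |\langle v,x^*\rangle|\le M\langle z,x^*\rangle. \tag{7}$$

*Step 1.* Let $(Y,z)$ be good and let $F\subset N$ be finite. We find a good pair $(Y',z')$ with $Y'\subset Y$, and $u^*\in N$, such that
$$\langle z,u^*\rangle=1,\qquad u^*|_{Y'}=0,\qquad\langle z',x^*\rangle\ge\langle z,x^*\rangle\quad\forall\,x^*\in F. \tag{8}$$

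Since $Y$ has finite codimension, $A:=A(Y,z)$ is infinite dimensional. So $\operatorname{ext}A$ is a countably infinite Polish space. By Baire's theorem its isolated points are dense, and hence infinite in number. Choose an isolated point $e^*$ which is not a positive multiple of any $x^*|_Y$ with $x^*\in F$. Choose $u^*\in N$ with $u^*|_Y=e^*$.

Let $A'$ be the closed convex hull of $\operatorname{ext}A\setminus\{e^*\}$. Then $A=\operatorname{conv}(\{e^*\}\cup A')$, and $e^*\notin A'$ by Milman's theorem. Take $w\in Y$ with $\langle w,e^*\rangle<\min_{A'}\langle w,\cdot\rangle$, and put
$$Y':=\{y\in Y\mid\langle y,e^*\rangle=0\},\qquad z':=c\,(w-\langle w,e^*\rangle z)\in Y',$$
where $c>0$. The vector $z'$ is positive on $A\setminus\{e^*\}$. For $x^*\in F$, the restriction $x^*|_Y$ is zero or a positive multiple of a point of $A\setminus\{e^*\}$. Hence (8) holds for large $c$.

Since $e^*|_{Y'}=0$, the set $A(Y',z')$ is the image of $A'$ under the continuous map $\varphi(a^*):=a^*|_{Y'}/\langle z',a^*\rangle$. So it is compact, and it generates $N|_{Y'}$. Let $q^*$ be one of its extreme points. Then
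$$\{a^*\in A\mid a^*|_{Y'}=\langle z',a^*\rangle\,q^*\}$$
is a closed face of $A$ which meets $A'$. By the Krein–Milman theorem it contains an extreme point $a^*\neq e^*$ of $A$, and $q^*=\varphi(a^*)$. Thus $A(Y',z')$ has countably many extreme points, and $(Y',z')$ is good.

*Step 2.* Put $(Y_\emptyset,z_\emptyset):=(X,x)$. For $s\in S$, let $s^-$ be $s$ without its last entry, and let $m$ be the largest entry of $s$. Apply Step 1 to $(Y_{s^-},z_{s^-})$ and $F=\{e_1^*,\dots,e_m^*\}$ to obtain $(Y_s,z_s)$ and $u_s^*$.

For each $t\subsetneq s$, including $t=\emptyset$, we have $z_{s^-}\in Y_t$. So by (7) there is $\varepsilon_s>0$ such that
$$\varepsilon_s\langle z_{s^-},x^*\rangle\le\tfrac12\langle z_t,x^*\rangle\qquad\forall\,x^*\in N,\ \forall\,t\subsetneq s. \tag{9}$$
Put $v_s:=\varepsilon_sz_{s^-}-z_s$. We check the hypotheses of Proposition 2.3.

By (8), $\langle v_s,u_s^*\rangle=\varepsilon_s$. If $r\in S$ and $r\subsetneq s$, then $v_s\in Y_r$, and so $\langle v_s,u_r^*\rangle=0$. This is (a).

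For (b) it suffices to take $x^*\in Q_x$. By Choquet's theorem, $x^*=\sum_i\mu_ie_i^*$ with $\mu_i\ge0$ and $\sum_i\mu_i=1$. Fix $t$ and let $s\supset t^\frown k$. At every step from $t$ to $s$ the set $F$ contains $e_1^*,\dots,e_k^*$. Since $z_s$ is nonnegative on $N$, (8) gives
$$\langle z_s,x^*\rangle\ge\sum_{i\le k}\mu_i\langle z_s,e_i^*\rangle\ge\sum_{i\le k}\mu_i\langle z_t,e_i^*\rangle.$$
The last sum does not depend on $s$, and it is at least $\frac12\langle z_t,x^*\rangle$ for all large $k$. For these $k$, (9) gives $\langle v_s,x^*\rangle\le0$. □

*Proof of Theorem 3.1.* (a) Assume (BCQ). The constants $\gamma_i$ exist by (2). Fix $x\in C$. Since $V^\perp\subset N(C,x)$, the norm closed, convex and symmetric sets
$$\{x^*\in V^\perp\mid|\langle y-x,x^*\rangle|\le k\,h_+(y)\ \forall\,y\in X\},\qquad k\ge1,$$
cover $V^\perp$. By Baire's theorem and homogeneity, one of them contains $V^\perp\cap U_{X^*}$. Taking the supremum over this ball gives $d_L\le kh_+$.

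Conversely, (5) says that $V^\perp$ and all the generators in (4) belong to the convex cone $\mathbb R_+\partial h_+(x)$. This gives (BCQ). Condition (5) is Borel because it suffices to consider rational constants and $y\in D$.

(b) After a translation, $0$ is an interior point of $C$ in $V$. By the Hahn–Banach theorem, $C$ is countably polyhedral in $X$ if it is so in $V$. A test tree in $V$ gives one in $X$ on replacing $K_s$ by $\{(x,x^*)\in C\times U_{X^*}\mid(x,x^*|_V)\in K_s\}$. So we may assume that $V=X$.

If $E$ were countable and every $Q_x$ finite dimensional, then $Q_x=\operatorname{conv}\operatorname{ext}Q_x$ for all $x$, and $C$ would be countably polyhedral. Hence Lemma 3.2 or Lemma 3.3 applies. □

**Corollary 3.4.** *If $X$ is a separable Banach space with $\dim X\ge2$, then no analytic condition is equivalent to* (BCQ) *on $\mathcal C(X)$.*

*Proof.* Let $a^*,b^*\in X^*$ be linearly independent, and put $C:=\{x\mid\langle x,a^*\rangle^2+\langle x,b^*\rangle^2\le1\}$. The nonzero normal cones of $C$ are rays, and there are uncountably many of them. So Theorem 3.1(b) applies. □

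Part (b) also applies to every bounded closed convex set with nonempty interior in an infinite dimensional separable reflexive space. Indeed, every functional is then a normal, so (4) would give $X^*$ a countable algebraic dimension.

The constants in (5) need not be uniform. On $\ell^2$, the function $h(y):=\sup_nn^{-1}(|y_n|-1)_+$ describes a countably polyhedral set. It satisfies (MR), because near any point only finitely many terms are nonzero. It violates (MRB) at the points $2e_n$, where $(e_n)$ is the standard basis. Incidentally, the equivalence of (MR) and (MRB) therefore does not extend to reflexive spaces, a point raised in [16, Remark 3.3].

### 3.2. Necessity of iterated metric regularity

Let $h$ be a description of $C$. For a closed set $F\subset\Pi(C)$, let $F'$ be the set of points $p\in F$ such that $\lambda_h$ is not bounded on any neighborhood of $p$ in $F$. This is again a closed set. Define
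$$\Pi_h^0:=\Pi(C),\qquad\Pi_h^{\alpha+1}:=(\Pi_h^\alpha)',\qquad\Pi_h^\alpha:=\bigcap_{\beta<\alpha}\Pi_h^\beta\ \text{ for limit }\alpha.$$
Each step discards the supporting half-spaces near which all the remaining ones obey a common linear error bound. For a countable ordinal $\alpha\ge1$ consider the condition
$$\Pi_h^\alpha=\emptyset. \tag{$\mathrm{MR}_\alpha$}$$
When $[h\le0]=\emptyset$, we regard (BCQ), (MR) and $(\mathrm{MR}_\alpha)$ as vacuously true.

**Theorem 3.5.** *Let $X$ be a separable Banach space. For functions in $\mathcal C(X)$ the following hold.*

(i) *$(\mathrm{MR}_1)$ is equivalent to* (MR).

(ii) (BCQ) *holds if and only if $(\mathrm{MR}_\alpha)$ holds for some countable $\alpha$.*

(iii) *If an analytic condition implies* (BCQ)*, then it implies $(\mathrm{MR}_\alpha)$ for one countable $\alpha$, independent of the function and of its feasible set.*

(iv) *If $C$ has a test tree, in particular under the hypotheses of Theorem 3.1(b), then for each countable $\alpha$ some description of $C$ satisfies* (BCQ) *but not $(\mathrm{MR}_\alpha)$.*

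(v) *If $\dim X<\infty$, each $(\mathrm{MR}_\alpha)$ agrees with a Borel condition on the descriptions of a given set $C$.*

Assertion (i) is essentially the characterization of Zheng and Ng [17]. We include its short proof.

*Proof.* (i) Let $r,\gamma$ be given by (MR) at $x$, and let $(x',x^*)\in\Pi(C)$ with $\|x'-x\|<r$. Then $\gamma\langle y-x',x^*\rangle\le\gamma d_C(y)\le h_+(y)$ for $y$ near $x'$. By convexity $\gamma\langle y-x',x^*\rangle\le h_+(y)$ for all $y$. So $\lambda_h(x',x^*)\le1/\gamma$, and $(\mathrm{MR}_1)$ follows.

Conversely, assume $(\mathrm{MR}_1)$ and let $x\in C$. Since $U_{X^*}$ is compact, there are $r,k>0$ such that $\lambda_h(x',x^*)\le k$ for all $(x',x^*)\in\Pi(C)$ with $\|x'-x\|\le2r$. Let $\|y-x\|\le r$. Ekeland's principle gives $x'\in C$ with $\|y-x'\|\le r$ which minimizes $\|y-\cdot\|+\frac14\|\cdot-x'\|$ on $C$. By the sum rule there is $x^*\in N(C,x')$ with $\|x^*\|\le\frac54$ and $\langle y-x',x^*\rangle\ge\frac34\|y-x'\|$. Hence $\frac35d_C(y)\le kh_+(y)$.

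(ii) A point at which $\lambda_h=\infty$ belongs to every $\Pi_h^\alpha$. So $(\mathrm{MR}_\alpha)$ implies (BCQ). Conversely, if $\lambda_h$ is finite on $\Pi(C)$, the closed sets $[\lambda_h\le k]$ cover $\Pi(C)$, and Baire's theorem gives
$$F'\ne F\quad\text{for every nonempty closed }F\subset\Pi(C). \tag{10}$$
A strictly decreasing transfinite sequence of closed subsets of a Polish space is countable, so some $\Pi_h^\alpha$ with countable $\alpha$ is empty.

(iii) Let $\mathcal Q$ be an analytic set of functions satisfying (BCQ). Let $Z$ be the set of pairs $(h,(p_i)_{i\ge1})$ with $h\in\mathcal Q$ and $p_i\in\Pi_h^0$ for all $i$. For $h\in\mathcal Q$, a point $(x,x^*)\in X\times U_{X^*}$ belongs to $\Pi_h^0$ exactly when $h(x)\le0$ and $\lambda_h(x,x^*)<\infty$. Hence $Z$ is analytic.

Fix a compatible metric on $X\times U_{X^*}$. For elements of $Z$, write $(h',(q_j))\prec(h,(p_i))$ if $h'=h$ and
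$$\forall\,i,k,\ \exists\,j\ :\ \operatorname{dist}(p_i,q_j)<1/k\ \text{ and }\ \lambda_h(q_j)>k.$$
By (1) this relation is analytic. Given an infinite descending chain, the closure $F$ of all the points occurring in it would satisfy $F'=F$, contrary to (10). So $\prec$ is well-founded. By (D3), the ranks of all elements of $Z$ are smaller than some countable $\alpha$.

We show by induction on $\beta$ that $(h,(p_i))\in Z$ has rank at least $\beta$ if all $p_i$ lie in $\Pi_h^\beta$. Let $\eta<\beta$ and let $(q_j)$ be dense in $\Pi_h^\eta$. Each $p_i$ lies in $\Pi_h^{\eta+1}$, and the sets $[\lambda_h>k]$ are open. Therefore $(h,(q_j))\prec(h,(p_i))$. The first of these elements has rank at least $\eta$, so the second has rank greater than $\eta$. This completes the induction. It follows that $\Pi_h^\alpha=\emptyset$ for all $h\in\mathcal Q$.

(iv) Let $T$ be well-founded and let $h:=h_T$ be given by Proposition 2.2. We prove by induction on $\beta$ that
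$$s\in T\cap S,\quad\rho_T(s)\ge\omega\cdot\beta\quad\Longrightarrow\quad K_s\cap\Pi_h^\beta\ne\emptyset.$$
The case $\beta=0$ is clear, and the limit case follows from compactness of $K_s$. Suppose that $\rho_T(s)\ge\omega\cdot\beta+\omega$. For each $n$, the node $s$ has an extension $t_n\in T$ with $|t_n|\ge n$ and $\rho_T(t_n)\ge\omega\cdot\beta$. Choose $p_n\in K_{t_n}\cap\Pi_h^\beta$. By (3), $\lambda_h(p_n)\ge n$. So any cluster point of $(p_n)$ lies in $K_s\cap\Pi_h^{\beta+1}$. The assertion now follows from (D1).

(v) We show by induction on $\alpha$ that "$K\cap\Pi_h^\alpha\ne\emptyset$" is a Borel condition for each compact $K\subset\Pi(C)$. The case $\alpha=0$ is trivial, and limit stages follow from compactness. By (1), $K$ meets $\Pi_h^{\alpha+1}$ if and only if, for each $n$, there are $d\in D$ and a rational $q>nh_+(d)$ such that $\Pi_h^\alpha$ meets the compact set
$$\{p=(x,x^*)\in\Pi(C)\mid\operatorname{dist}(p,K)\le1/n,\ \langle d-x,x^*\rangle\ge q\}.$$
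Here the distance comes from a norm. Since $\Pi(C)$ is $\sigma$-compact, (v) follows. □

Together with [16, Prop. 2.8], this gives the chain
$$\text{(SCQ)}\Rightarrow\text{(MRB)}\Rightarrow\text{(MR)}\Leftrightarrow(\mathrm{MR}_1)\Rightarrow(\mathrm{MR}_2)\Rightarrow\cdots\Rightarrow(\mathrm{MR}_\alpha)\Rightarrow\cdots\Rightarrow\text{(BCQ)}.$$

For a semialgebraic $h$ on Euclidean $\mathbb R^n$ the chain stops early: (BCQ) is equivalent to $(\mathrm{MR}_{n+1})$. Indeed, $\dim\Pi(C)\le n$, because $(x,x^*)\mapsto x+x^*$ is injective on $\Pi(C)$. Under (BCQ), each $\Pi_h^{k+1}$ is semialgebraic and, by Baire's theorem, nowhere dense in $\Pi_h^k$. So the dimension drops at every step.

### 3.3. Necessity of the interiority assumption

The feasible sets of optimal control often have empty interior. The negative conclusion still holds for the usual pointwise constraints.

**Proposition 3.6.** *Assume that there are $x\in C$, $c_n\in C$ and $u_n^*\in N(C,x)$, $n\ge1$, such that $\langle x-c_n,u_m^*\rangle$ is positive for $m=n$ and zero for $m\ne n$. Then $C$ has a test tree, and so the conclusions of Theorems 3.1(b) and 3.5(iv) hold.*

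*Proof.* Index the sequences by $S$. Let $z_s$ be positive multiples of $x-c_s$ with $\sum_s\|z_s\|<\infty$. Write $r\perp s$ if neither node extends the other, and put
$$v_s:=z_s-\sum_{r\perp s}z_r.$$
Hypothesis (a) of Proposition 2.3 is immediate. Let $x^*\in N(C,x)$. All the numbers $\langle z_r,x^*\rangle$ are nonnegative, so $\langle v_s,x^*\rangle>0$ implies $\langle z_s,x^*\rangle>\langle z_r,x^*\rangle$ for every $r\perp s$. This cannot hold for two incomparable nodes, which gives (b). □

Let $\Omega\subset\mathbb R^m$ be open and nonempty. Take nonzero smooth functions $0\le\phi_n\le1$ with disjoint compact supports in $\Omega$, and let $u_n^*$ be integration against $\phi_n$. The proposition applies to the following sets.

- The box $\{u\in L^p(\Omega)\mid a\le u\le b\}$, where $1\le p<\infty$, $a,b\in L^p(\Omega)$ and $a<b$ a.e. Take $x=b$ and $c_n=b-(b-a)\phi_n$.
- The obstacle set $\{y\in H_0^1(\Omega)\mid y\le\psi\}$, where $\psi\in H_0^1(\Omega)$. Take $x=\psi$ and $c_n=\psi-\phi_n$.

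Nevertheless, the interiority assumption cannot be omitted from Theorem 3.1(b).

**Example 3.7.** In $X=\ell^2$ put $\kappa(t):=(t,t^2,\dots)$ and $\Theta:=\{0\}\cup\{2^{-n}\mid n\ge1\}$. Let $C$ be the closed convex hull of $\kappa(\Theta)$. A nonzero analytic function on the unit disc cannot vanish on $\Theta$, so $V=X$. Since $C$ is compact, every functional is a normal. Hence $C$ is not countably polyhedral. We show that (BCQ) nevertheless agrees with a Borel condition on the descriptions of $C$.

Identify $(\beta,x^*)\in\mathbb R\times\ell^2$ with the analytic function $G(t):=\beta-\langle\kappa(t),x^*\rangle$. The function
$$\mu_h(G):=\inf\{\lambda\ge0\mid\langle y,x^*\rangle-\beta\le\lambda h_+(y)\ \forall\,y\}$$
is convex and norm lower semicontinuous. Condition (BCQ) says that $\mu_h(G)<\infty$ for every $G\ne0$ with $\min_\Theta G=0$.

Such a $G$ has a finite order of vanishing $m\ge0$ at $0$ and a finite set $J$ of zeros in $\Theta\setminus\{0\}$. This splits the functions in question into countably many classes $O_{m,J}$. In the closed subspace of functions vanishing on $J$ and to order at least $m$ at $0$, the class $O_{m,J}$ is defined by positivity of $G(t)/t^m$ on the compact set $\Theta\setminus J$. So it is convex and norm open in that subspace.

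Fix a countable dense subset of $O=O_{m,J}$. If $\mu_h$ is finite on $O$, it is continuous there, and hence bounded on some relative ball about each point of this subset. Conversely, such bounds make $\mu_h$ finite on a dense open subset of $O$. Every point of $O$ is the midpoint of two points of that open set, so $\mu_h$ is finite on $O$. A given bound on a given ball is a closed condition on $h$, and rational radii and bounds suffice. This proves the claim.

We do not have a classification of the sets which are not relatively solid.

## 4. Consequences in finite dimensions

In this section $|\cdot|$ is the Euclidean norm. Two closed convex sets $C_1,C_2$ have the *strong CHIP* if $N(C_1\cap C_2,x)=N(C_1,x)+N(C_2,x)$ for all $x\in C_1\cap C_2$ (see [2]). In [3], a cone in $\mathbb R^4$ and the hyperplane $Y:=\mathbb R^3\times\{0\}$ are used to distinguish this property from bounded linear regularity. The same setting distinguishes it from every Borel property. We give the closed subsets of $\mathbb R^4$ the Borel structure of Painlevé–Kuratowski convergence.

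**Corollary 4.1.** *Let $\pi:\mathbb R^4\to\mathbb R^3$ be the projection onto the first three coordinates. The set of closed convex cones $K\subset\mathbb R^4$ for which $\pi(K)$ is closed is not analytic. Neither is the set of those for which $\{K,Y\}$ has the strong CHIP.*

*Proof.* For a description $h$ of the unit disc of $\mathbb R^2$ put
$$A_h:=\{(u,\beta)\in\mathbb R^2\times\mathbb R\mid|u|\le\beta\le1,\ \langle y,u\rangle-\beta\le h_+(y)\ \forall\,y\in D\},\qquad K_h:=\mathbb R_+(A_h\times\{1\}).$$
The sets $A_h$ are convex and lie in a fixed compact set, and $h\mapsto A_h$ has closed graph. So this map is Borel. The closed convex cone $K_h$ and its polar $K_h^\circ$ depend continuously on $A_h$.

For each $\varepsilon>0$, convexity and compactness give $c>0$ with $h(y)\ge c|y|$ for $|y|\ge1+\varepsilon$. Hence $\pi(K_h)=\mathbb R_+A_h$ contains every $(u,\beta)$ with $|u|<\beta$. For $|u|=1$, it contains $(u,1)$ exactly when $\lambda_h(u,u)<\infty$. So $\pi(K_h)$ is closed if and only if $h$ satisfies (BCQ).

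Finally, $\{K_h^\circ,Y\}$ has the strong CHIP if and only if $K_h+Y^\perp=\pi(K_h)\times\mathbb R$ is closed. Indeed, this is the required equality at the origin, and intersecting with $x^\perp$ gives it at any other $x\in K_h^\circ\cap Y$. Both assertions now follow from Theorem 3.1(b). □

The same phenomenon can be seen on a single constraint, with no reference to a space of functions.

**Proposition 4.2.** *Let $\mathbb T$ be the unit circle and $C:=\{(a,b)\in\mathbb R^2\times\mathbb R^2\mid|a|+|b|\le1\}$. For every coanalytic set $A\subset\mathbb T$ there is a Lipschitz description $h$ of $C$ such that, for $a\in\mathbb T$, the equality in* (BCQ) *holds at $(a,0)$ if and only if $a\in A$. For convex functions on $\mathbb R^n$ with $n\le3$, the set of feasible points at which this equality holds is Borel.*

*Proof.* Let $\Delta\subset\mathbb T$ be a Cantor set. The analytic set $\mathbb T\setminus A$ is the projection of a $G_\delta$ subset of $\mathbb T\times\Delta$ (see [8]). The complement $F$ of this subset in $\mathbb T\times\mathbb T$ is dense, and it is a union of nonempty compact sets $F_k$. Put
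$$h(y):=\sup_k\,\max_{w\in F_k}2^{-k}(\langle y,w\rangle-1)_+.$$
Since $F$ is dense, $[h\le0]=C$. The affine functions $2^{-k}(\langle\cdot,w\rangle-1)$, $w\in F_k$, together with $0$, form a compact family whose maximum is $h$. So $\partial h(x)$ is the convex hull of the active gradients. At $x=(a,0)$ we obtain
$$\mathbb R_+\partial h(x)=\operatorname{cone}\big(F\cap(\{a\}\times\mathbb T)\big),\qquad N(C,x)=\operatorname{cone}(\{a\}\times\mathbb T).$$
Every generator of the second cone spans an extreme ray. Hence the two cones coincide exactly when $\{a\}\times\mathbb T\subset F$, that is, when $a\in A$.

Now let $n\le3$, and let $h$ describe an arbitrary set $C$. Three-dimensional normal cones at distinct points have disjoint interiors, so they occur at only countably many points. At any other point $x$ the normal cone is finitely generated, and so $\lambda_h(x,\cdot)$ is finite on its unit ball if and only if it is bounded there. The set of $x$ at which a given bound fails is the projection of an open subset of $\Pi(C)$, and so is $\sigma$-compact. The assertion follows. □

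For finite data the natural question is one of computational complexity. Pataki [14] showed that, for linear matrix inequalities, strong duality for all linear objectives has certificates in both directions in the real number model. Deciding (BCQ) becomes hard when the constraint function is itself the value of a second-order cone program. For a rational $n\times n$ matrix $M$ put
$$h_M(y):=\max\{\langle y,u\rangle-\beta\mid|u|\le\beta,\ \|Mu\|_1+\beta^2\le\beta\}.$$

**Proposition 4.3.** *Deciding whether $h_M$ satisfies* (BCQ) *is coNP-hard, even when $[h_M\le0]$ is known to be the Euclidean unit ball.*

*Proof.* Given $a\in\mathbb Z^n\setminus\{0\}$, it is NP-complete to decide whether $a^\perp$ meets $\{-1,1\}^n$ (the partition problem [6]). After adding zero coordinates we may assume that $n=m^2$. Let $M$ be $1/m$ times the orthogonal projection onto $a^\perp$. Then $\|Mu\|_1\le1$ for $|u|=1$, with equality exactly when $mu\in a^\perp\cap\{-1,1\}^n$.

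The compact set over which the maximum is taken generates the cone
$$\{0\}\cup\{(u,\beta)\mid|u|\le\beta,\ \|Mu\|_1<\beta\}.$$
This cone is dense in $\{(u,\beta)\mid|u|\le\beta\}$, so $[h_M\le0]$ is the unit ball. For $|x|=1$ we have $x\in\mathbb R_+\partial h_M(x)$ if and only if $\|Mx\|_1<1$. Thus (BCQ) holds exactly when the partition problem has no solution. □
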